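# EPeR: Provably Efficient Exact Unlearning for RL with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for online reinforcement learning (RL) in linear Markov decision processes (MDPs), Elimination with Perturbed Regressions (EPeR), from which any user's episode can be deleted exactly. For every sequence of users, a deletion requires retraining with probability at most $\rho$. The policies of EPeR depend on the data only through randomly perturbed regression fits and a few random bits, and a single user has little effect on their law. With $d$ features, horizon $H$, finitely many actions and an arbitrary state space, the regret over $T$ episodes is $\tilde O(H^6\sqrt{dT}+H^{11}d/\rho)$. A lower bound shows that the dependence on $d$, $T$ and $\rho$ is optimal. A streaming version needs memory polylogarithmic in $T$ and pays $d^2/\rho$ in place of $d/\rho$. This settles, for linear MDPs, the question of exact unlearning under function approximation posed by Nguyen-Tang and Arora (2026).

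## 1 Introduction

An RL system that serves people learns from each of them, and any of them may later ask to be forgotten. *Exact unlearning* requires that the system then be distributed as if that person had never taken part. Retraining achieves this, but in online RL it is especially expensive. One episode affects all later policies, and therefore the data of all later users.

Nguyen-Tang and Arora (2026) showed how to avoid most retraining in tabular MDPs by making the learner stable in total variation (TV). They left function approximation open, named linear MDPs as a target, and asked for a method that is online and memory-efficient. The obstacle is that linear methods explore through an inverse covariance matrix, which one user in a rare direction can change drastically. Learning from a random $\rho$-fraction of the users avoids this, but gives regret of order $\sqrt{T/\rho}$. The question is thus *whether exact unlearning in linear MDPs is possible efficiently and at only an additive cost in regret.*

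We show that it is, using two ideas from the offline algorithm VIPeR (Nguyen-Tang and Arora, 2023). First, the extreme value of a small ensemble of perturbed fits can replace an explicit confidence bound. VIPeR uses this to save computation. We use it because deleting a user changes the law of the ensemble by an amount that has no factor of the dimension. Second, each regression gets its own episodes, which come after those that determine its target. This removes covering numbers and allows the data to be streamed.

## 2 Related Work

**Exact unlearning.** Ullah et al. (2021) obtained exact unlearning from TV stability and maximal couplings, and Nguyen-Tang and Arora (2026) brought this approach to tabular RL. Our deletion procedure is the same kind of coupling. Our contribution is a learner for linear MDPs on which the coupling rarely fails.

**Private regression, bandits and RL.** Differential privacy is a closely related form of stability. For linear MDPs, Ngo et al. (2022) obtain regret $\mathrm{poly}(d,H)\sqrt{T/\varepsilon}$ under joint differential privacy (JDP). Additive costs are known for linear contextual bandits (Chen et al., 2025; Zhou, 2026). Those works downweight uncertain points, as He et al. (2022) do for robustness and as we do here. Brown et al. (2024) privatize least squares by filtering large leverages and residuals and then drawing from a Gaussian. Our regression follows that outline. However, each user's weight depends only on that user and on published draws, so a deletion does not alter other users' weights.

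**Randomized value functions.** Perturbed regression was introduced for exploration by Osband et al. (2016). Ishfaq et al. (2021) take the maximum of an ensemble for optimism, and VIPeR takes the minimum for pessimism. Further technical credits appear in Section A.1.

## 3 Preliminaries

### 3.1 Episodic linear MDPs

The MDP has a measurable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, horizon $H$, a fixed initial distribution and transition operators $\mathbb P_h$. Rewards lie in $[0,1]$ and have means $r_h$. We write $x=(s,a)$.

**Assumption 1** (Linear MDP; Jin et al., 2020). A map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ is known. For every $h$ and measurable $V:\mathcal S\to[0,1]$, each of $r_h$ and $\mathbb P_hV$ equals $\langle\phi,\theta\rangle$ for some $\|\theta\|_2\le\sqrt d$.

In episode $t$ the learner deploys a Markov policy $\pi_t$ and observes its trajectory. Let $v^\pi$ be the expected return of $\pi$ and $v^*$ its maximum. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}(v^*-v^{\pi_t})$.

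### 3.2 Exact unlearning

A *user* is a measurable map from policies to trajectories. This includes a tree of responses to all action sequences (Vietri et al., 2020), together with the coins that sample the actions. Regret is measured for independent users generated by the MDP. Unlearning must work for **every** sequence $z=(z_1,\dots,z_T)$. We write $z^{-t}$ for $z$ with $z_t$ replaced by an empty slot that yields no data.

The learner's *state* is everything it stores, and it determines all policies deployed so far. An unlearner receives the state and an index $t$, and may run episodes with users. It *replays* if it contacts a user other than $z_t$ or changes a past policy.

**Definition 1.** A learner and an unlearner form a *$\rho$-unlearning scheme* if, for every $z$, every $t$ and every request time,

1. the updated state has exactly the law of the learner's state on $z^{-t}$, and
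2. the unlearner replays with probability at most $\rho$.

Sequences may already contain empty slots, so any fixed sequence of requests is covered. The definition implies that the laws of $(\pi_1,\dots,\pi_T)$ under $z$ and $z^{-t}$ are within $\rho$ in TV.

**Notation.** $[y]_0^1$ is $y$ clipped to $[0,1]$, and $\|v\|_B^2=v^\top Bv$. The symbol $\tilde O$ hides powers of $\log(dHAT/\rho)$. We assume exact real arithmetic and Gaussian sampling. Eigenvalues and least squares over a ball count as $\mathrm{poly}(d)$ operations.

## 4 Algorithm

Fix $\rho\in(0,1]$ and set

$$\lambda=\tfrac1{4d},\quad L=\lceil\log_2(1+4dT)\rceil,\quad \iota=H\ln A+4\ln\tfrac{4dT}{\rho},\quad \kappa=\sqrt{2\iota},\quad M=\lceil3\iota\rceil,$$

$$\alpha=2+2\ln A,\quad J=\lceil1100\alpha H^2\rceil,\quad N=L(J+2),\quad \tau=\frac{\rho}{8N+160L\iota}.$$

EPeR has a *buffered* mode and a *streaming* mode. In streaming mode, $\tau$ is further divided by $d$. A point of estimated width $u$ receives the weight
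$$\omega(u)=\min\{1,\ \tau/u,\ \tau/u^2\}.$$

For weighted data indexed by $I$, let
$$\Lambda_I=\lambda I_d+\sum_{i\in I}w_i\phi_i\phi_i^\top,\qquad \hat\theta_I=\Lambda_I^{-1}\sum_{i\in I}w_i\phi_iy_i.$$
Suppose we add $\mathcal N(0,\sigma^2/w_i)$ noise to each label and $\mathcal N(0,\sigma^2I_d/\lambda)$ noise to the center of the regularizer. The ridge fit then has law $\mathcal N(\hat\theta_I,\sigma^2\Lambda_I^{-1})$. This is a weighted form of VIPeR's perturbed fit, and we describe such fits by their law.

Each random draw made by the learner is called a *release*. The sequence of releases is the *transcript*.

**Algorithm 1: EPeR** (stopped after $T$ episodes)

1. Set $\mathcal A_h^1(s)=\mathcal A$, and let each list of designs $\mathcal L_h$ be empty. At all times, $b_h(x)=\min\{1,\,5\kappa\min_{D\in\mathcal L_h}u_D(x)\}$. All value functions at step $H+1$ are zero.
2. For epoch $k=1,2,\dots$:
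   - **Exploration.** For $j=1,\dots,J$:
     - On $\mathcal A_h^k(s)$, let $\pi_h^j(a|s)\propto\big(\sum_{j'<j}[Q_h^{j'}(s,a)-V_h^{j'}(s)]\big)_+^{\alpha-1}$, or uniform if all these weights vanish.
     - For each $h$, append $\mathrm{Calibrate}(\pi^j,h,2^k)$ to $\mathcal L_h$.
     - For $h=H,\dots,1$, set $Q_h^j=[\mathrm{Fit}(h,V_{h+1}^j(s'))+2b_h]_0^1$ and $V_h^j(s)=\sum_a\pi_h^j(a|s)Q_h^j(s,a)$.
   - **Optimism and pessimism.** For $h=H,\dots,1$, set
   $$\overline Q_h=[\mathrm{Fit}(h,\tfrac rH+\overline V_{h+1}(s'))+b_h]_0^1,\qquad \underline Q_h=[\mathrm{Fit}(h,\tfrac rH+\underline V_{h+1}(s'))-b_h]_0^1,$$
   and let $\overline V_h(s),\underline V_h(s)$ be their maxima over $\mathcal A_h^k(s)$.
   - **Elimination.** Set $\mathcal A_h^{k+1}(s)=\{a\in\mathcal A_h^k(s):\max\{\overline Q_h,\underline Q_h\}(s,a)\ge\underline V_h(s)\}$.

**Algorithm 2: Calibrate$(\pi,h,n)$**

1. Set $\Lambda_{D,0}=\lambda I_d$ and $u_0(x)=\|\phi(x)\|_2/\sqrt\lambda$.
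2. For $m=1,\dots,L$:
   - Run $\pi$ on $n$ new users, and let $x_i$ be their step-$h$ pairs.
   - Set $\Lambda_{D,m}=\Lambda_{D,m-1}+\sum_i\omega(u_{m-1}(x_i))\phi(x_i)\phi(x_i)^\top$.
   - Release an ensemble of independent $\xi_1,\dots,\xi_M\sim\mathcal N(0,\Lambda_{D,m}^{-1})$.
   - Set $u_m(x)=\min\{u_{m-1}(x),\ \max_{l\le M}|\langle\phi(x),\xi_l\rangle|\}$.
3. Return the *design* $D$ with $(\pi_D,n_D,u_D,\Lambda_D)=(\pi,n,u_L,\Lambda_{D,L})$.

In the next routine, $\mathrm{Coin}(y)$ releases a bit that equals one with probability $[y]_0^1$. If it does, Fit stops and returns the zero function.

**Algorithm 3: Fit$(h,\text{label})$**

1. For each $D\in\mathcal L_h$, run $\pi_D$ on $4Ln_D$ new users. Together they form the *bucket* $I$. From the step-$h$ transition $(x_i,r,s')$ of user $i$, compute the label $y_i\in[0,2]$ and
$$\phi_i=\phi(x_i),\quad u_i=u_D(x_i),\quad w_i=\omega(u_i),\quad c_i=\max\{1,u_i\}.$$
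2. Let $\chi$ be the largest number in $[0,\frac12]$ such that $\Lambda_I\succeq\chi\Lambda_D$ for all $D\in\mathcal L_h$. Call $\mathrm{Coin}(2-4\chi)$.
3. *Buffered mode.* Set $I_1=I$. For $m=1,\dots,L$, with $\sigma_m=2^{L-m}$:
   - Release $\vartheta\sim\mathcal N(\hat\theta_{I_m},\sigma_m^2\Lambda_{I_m}^{-1})$.
   - Set $I_{m+1}=\{i\in I_m:|y_i-\langle\phi_i,\vartheta\rangle|\le6\kappa\sigma_mc_i\}$.
   - Call $\mathrm{Coin}(64\tau|I\setminus I_{m+1}|)$.

   *Streaming mode.* Let $\hat\theta$ minimize the weighted ridge loss over $\|\theta\|_2\le4\kappa d$. Release $\vartheta\sim\mathcal N(\hat\theta,\Lambda_I^{-1})$.
4. Return $g=[\langle\phi,\vartheta\rangle]_0^1$ for the last $\vartheta$.

The coins and the residual screening protect against users who do not follow the MDP. The role of each episode is fixed in advance. At most $L$ epochs begin, so Fit is called at most $N$ times for each $h$. All policies, action sets and value functions are determined by the transcript and are evaluated only when needed.

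The algorithm has the following structural property.

> **(P)** Given the earlier releases, the law of the next release is an explicit function of sums over users. Each user's term depends only on that user and on the earlier releases.

The state consists of the transcript and these sums. In buffered mode it also contains the current bucket.

**Algorithm 4: Unlearn$(t)$**

1. Recompute the terms of user $t$, subtract them from the stored sums, and erase any buffered record of $t$.
2. Go through the releases $o$ in order. Let $p$ and $q$ be the densities of $o$ computed from the old and the new sums. Keep $o$ with probability $\min\{1,q(o)/p(o)\}$.
3. At the first release not kept, redraw it from the density proportional to $(q-p)_+$. Rerun EPeR on $z^{-t}$ with the transcript fixed up to and including this release.

## 5 Unlearning and Regret Analysis

**Theorem 1.** In both modes, Algorithms 1 and 4 form a $\rho$-unlearning scheme. Let $P$ denote a suitable polynomial in $d,H,A,\log(T/\rho)$. Learning takes time $TP$. The expected time of a deletion is at most $P$ plus $\rho$ times the cost of retraining. In streaming mode, the learner stores $\tilde O(H^3d^2+H^4d)$ numbers.

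**Theorem 2.** Under Assumption 1, the buffered mode has
$$\mathrm{Reg}(T)=\tilde O\big(H^6\sqrt{dT}+H^{11}d/\rho\big),$$
and the streaming mode has $\mathrm{Reg}(T)=\tilde O(H^6\sqrt{dT}+H^{11}d^2/\rho)$.

**Theorem 3.** Let $d\ge4$ and $H\ge2$. For every $\rho$-unlearning scheme there is a two-action MDP satisfying Assumption 1 on which
$$\mathrm{Reg}(T)=\Omega\big(H\min\{T,\ \sqrt{dT}+d/\rho\}\big).$$

**Remark 1.** Up to logarithms and powers of $H$, the minimax regret is therefore $\min\{T,\sqrt{dT}+d/\rho\}$. In particular, the replay probability can be as low as $\sqrt{d/T}$ without changing the rate. The known $d\sqrt T$ lower bounds for linear MDPs use exponentially many actions, so they do not conflict with Theorem 2.

A small modification also gives privacy. A learner is $(\varepsilon,\delta)$-JDP if, whenever one user is replaced, the joint laws of the other users' actions are $(\varepsilon,\delta)$-indistinguishable.

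**Corollary 1.** For $\varepsilon,\delta\in(0,1)$, a variant of EPeR is $(\varepsilon,\delta)$-JDP and has regret $\tilde O(H^6\sqrt{dT}+H^{13}d/\varepsilon)$. Here $\tilde O$ also hides powers of $\log\frac1{\varepsilon\delta}$.

| Work | Model | Guarantee | Regret |
|---|---|---|---|
| Nguyen-Tang and Arora (2026) | tabular MDP | exact unlearning | polynomial in the number of states |
| He et al. (2023), run on a random $\rho$-fraction of users | linear MDP | exact unlearning | $d\sqrt{T/\rho}$ for large $T$ |
| Ngo et al. (2022) | linear MDP | JDP | $\mathrm{poly}(d)\sqrt{T/\varepsilon}$ |
| Chen et al. (2025) | bandit, $A=O(1)$ | JDP | $\sqrt{dT}+d^{3/2}/\varepsilon$ |
| Zhou (2026) | bandit, adversarial contexts | JDP | $d\sqrt T+d^{5/2}/\varepsilon$ |
| **This work** | linear MDP, finite $A$ | exact unlearning | $\sqrt{dT}+d/\rho$ |
| **This work** | linear MDP, finite $A$ | JDP | $\sqrt{dT}+d/\varepsilon$ |

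*Table 1. Logarithms and powers of $H$ are omitted.*

## 6 Conclusion

Perturbed regressions give exact unlearning in linear MDPs at an additive cost that is optimal in $d$ and $\rho$. Our powers of $H$ are large, and we do not claim they are tight. We also assume that deletion requests do not depend on the learner's randomness. Whether the streaming mode must lose a factor of $d$ remains open.

## A Proofs of the Main Results

### A.1 Technical Review and Proof Overview

**Technical review.** Several ingredients are borrowed:

- Gaussian samples hide a small rank-one change of covariance (Blocki et al., 2012).
- Our coins are a form of propose-test-release (Dwork and Lei, 2009).
- Running an experts algorithm at each state on optimistic values follows Cai et al. (2020) and Liu et al. (2023).
- Batched elimination in RL appears in Zhang et al. (2022).
- Comparing every policy with the uniform one goes back to Kearns et al. (1999).
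- Our potential $U^k$ resembles the uncertainty marking of Huang and Cheng (2026).

**Proof overview.** The ensembles upper bound each user's leverage, so the weights cap each user's influence at about $\tau$. This gives Theorem 1. The cap adds only about $d/(\tau n)$ to the average width after $n$ episodes. Each epoch contracts the largest uncertainty that a surviving policy can reach, and this gives Theorem 2.

We say that the $m$-th ensemble of $D$ *covers* $x$ if $\max_l|\langle\phi(x),\xi_l\rangle|\ge\|\phi(x)\|_{\Lambda_{D,m}^{-1}}$. A standard Gaussian lies in $(-1,1)$ with probability below $0.69$. Hence a point fixed before the draw is uncovered with probability at most $0.69^M\le e^{-\iota}$. If the first $m$ ensembles cover $x$, then

$$u_m(x)\ge\|\phi(x)\|_{\Lambda_{D,m}^{-1}}\quad\text{and}\quad\omega(u_m(x))\,\phi(x)\phi(x)^\top\preceq\tau\Lambda_{D,m}.\tag{1}$$

Every episode is run under exactly one design. Call a release *faulty* in either of two cases:

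- it is an ensemble of $D$ that fails to cover the point $x_i$ of some past or future user of $D$;
- it is a buffered draw with $|\langle\phi_i,\vartheta-\hat\theta_{I_m}\rangle|>\kappa\sigma_m\|\phi_i\|_{\Lambda_{I_m}^{-1}}$ for some $i\in I$.

The point $x_i$ is determined by $z_i$ and $\pi_D$, and $\pi_D$ is fixed before the ensembles of $D$ are drawn. So for every $z$,

$$\Pr(\text{some release is faulty})\le3TLe^{-\iota}\le\rho/2,\tag{2}$$

where we used $L\le4dT$.

### A.2 Proof of Theorem 1

For a Gaussian release, let $a$ and $\mu$ measure the change of covariance and of mean caused by a deletion, as defined in Lemma C.1.

**Lemma A.1.** Fix $z$ and $t$. As long as no earlier release is faulty, deleting user $t$ changes the conditional laws of the following releases only.

(a) If $t$ is used in Calibrate: at most $L$ ensembles, each with $a\le\tau$ and $\mu=0$, and at most $N$ coins, whose arguments move by at most $4\tau$.

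(b) If $t$ is used in Fit: the coin in Line 2, whose argument moves by at most $4\tau$, and the releases in Line 3. In buffered mode, these are at most $L$ coins whose arguments move by at most $64\tau$, and at most $L$ draws with $a\le8\tau$ and $\mu\le72\kappa\tau$. In streaming mode, there is one draw, with $a\le8\tau$ and $\mu\le15\kappa d\tau$.

*Proof of Theorem 1.* **Exactness.** By (P), $p$ and $q$ are the conditional laws of a release under $z$ and $z^{-t}$, given the same earlier releases. If all earlier releases were kept, the stored release has law $p$. Keeping it contributes density $\min\{p,q\}$ and redrawing contributes $(q-p)_+$, so the result has law $q$. After a redraw, all later releases are drawn from their laws under $z^{-t}$. The new transcript therefore has the correct law. The state is a deterministic function of the transcript and the users, so it has the correct law too.

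**Replay probability.** Given the earlier releases, a release is rejected with probability $\mathrm{TV}(p,q)$. By Lemmas A.1 and C.1, the sum of these distances up to the first fault is at most

- $(L\sqrt M/2+4N)\tau$ in case (a);
- $(4+L(68+36\kappa))\tau$ in case (b), buffered mode;
- $(8+8\kappa d)\tau$ in case (b), streaming mode.

Since $\iota\ge5$, each of these is at most $\rho/2$. Adding (2) gives $\rho$.

**Resources.** There are at most $HN(3L+1)$ releases, each stored with $O(d^2+Md)$ numbers. Evaluating a policy or a label takes time $P$. The label function is known before its bucket is collected, so the streaming mode keeps only running sums.

To sample from $(q-p)_+$, draw from $q$ and accept with probability $(1-p/q)_+$. This takes $1/\mathrm{TV}(p,q)$ trials on average and is needed with probability at most $\mathrm{TV}(p,q)$. It thus costs at most one expected trial per release. ∎

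### A.3 Proof of Theorem 2

We consider only calls and epochs completed within $T$ episodes. For a call of Fit, let $f(x)$ be the conditional mean of its label and let $\bar f=\min\{f,1\}$. Set $\mathrm{err}_h(x)=1$ if some call at step $h$ has $|g(x)-\bar f(x)|>b_h(x)$, where $b_h$ is the bonus at the time of that call. Otherwise set $\mathrm{err}_h(x)=0$.

Let $b^{(k)}$ be the bonus at the end of epoch $k$, with $b^{(0)}\equiv1$ and $\mathcal A^0_h=\mathcal A$. Let $\Pi^k$ be the set of policies supported on the sets $\mathcal A_h^k(s)$. Starting from zero at step $H+1$, define

$$Z_h(s)=\max_{a\in\mathcal A}\big[\mathrm{err}_h+\mathbb P_hZ_{h+1}\big](s,a),\qquad U_h^k(s)=\max_{a\in\mathcal A_h^k(s)}\big[b_h^{(k)}+(1-b_h^{(k)})\mathbb P_hU_{h+1}^k\big](s,a).$$

Let $\zeta$ and $\bar U^k$ be the averages of $Z_1$ and $U_1^k$ over the initial state. Finally, put

$$\gamma=2\ln(2LMT),\qquad\Gamma=5\gamma Ld,\qquad\beta_k=5\kappa\Big(\sqrt{\Gamma2^{-k}}+\frac{\Gamma2^{-k}}\tau\Big).$$

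**Lemma A.2.** $\mathbb E\zeta\le H/T$.

**Lemma A.3.** The design $D=\mathrm{Calibrate}(\pi,h,2^k)$ satisfies $\mathbb E\,\mathbb E_\pi\min\{1,5\kappa u_D(x_h)\}\le\beta_k$.

**Lemma A.4.** Let $b_h^j$ be the bonus used in $Q_h^j$ during epoch $k$. Then
$$\bar U^k\le\tfrac14\bar U^{k-1}+\frac3J\sum_{j,h}\mathbb E_{\pi^j}b_h^j(x_h)+3\zeta.$$

**Lemma A.5.** Every $\pi\in\Pi^{k+1}$ satisfies $v^*-v^\pi\le H^2\big(10\bar U^k+(2k+4)\zeta\big)$.

*Proof of Theorem 2.* Lemmas A.3 and A.4 give
$$\mathbb E\bar U^k\le\tfrac14\mathbb E\bar U^{k-1}+3H\beta_k+3\mathbb E\zeta.$$
Since $\bar U^0=1\le\beta_0$ and $\beta_{k-1}\le2\beta_k$, induction yields $\mathbb E\bar U^k\le6H\beta_k+4\mathbb E\zeta$. By Lemmas A.2 and A.5, a policy created in epoch $k$ has expected suboptimality at most
$$120H^3\beta_k+H^3(2L+44)/T.$$

Such a policy is played $HL2^k$ times in Calibrate, and at most $4L2^k$ times in each of at most $HN$ calls of Fit. So the total number $T_k$ of plays of epoch-$k$ policies is deterministic and at most $C2^k$, where $C=5JHNL$. As $\sum_kT_k=T$,
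$$\sum_kT_k2^{-k/2}\le\sum_k\sqrt{CT_k}\le\sqrt{CLT},\qquad\sum_kT_k2^{-k}\le CL.$$
Therefore
$$\mathrm{Reg}(T)\le600H^3\kappa\Big(\sqrt{\Gamma CLT}+\frac{\Gamma CL}\tau\Big)+H^3(2L+44).\tag{3}$$
Now substitute $\kappa=\tilde O(\sqrt H)$, $C=\tilde O(H^5)$, $\Gamma=\tilde O(d)$ and $1/\tau=\tilde O(H^2/\rho)$. In streaming mode, $1/\tau$ is $d$ times larger. ∎

### A.4 Proof of Theorem 3

Take $n=\lfloor d/2\rfloor-1$ equally likely initial states and two absorbing states. One absorbing state pays reward 1 per step, and all other rewards are zero. Given $y\in\{0,1\}^n$, action $y_s$ leads from $s$ to the paying state with probability $\frac12+\Delta$. The other action does so with probability $\frac12-\Delta$. Otherwise the episode enters the other absorbing state. One-hot features in dimension $2n+2\le d$ satisfy Assumption 1.

Suppose that flipping any one bit of $y$ moves the law of $\pi_t$ by at most $\frac12$ in TV. For uniform $y$, the first action of episode $t$ is then wrong with probability at least $\frac14$. That episode has expected regret at least $\Delta(H-1)/2$. We verify the supposition in two ways.

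First let $\Delta=\min\{\frac14,\sqrt{n/(32T)}\}$. Flipping a bit changes the law of the observations by at most $16\Delta^2T/n\le\frac12$ in KL divergence. By Pinsker's inequality, the supposition holds for every $t$. This gives regret $\Omega(H\min\{T,\sqrt{dT}\})$.

Next let $\Delta=\frac12$. Generate the users of two instances that differ in bit $s$ from the same randomness. Only users who start in $s$ differ. Each replacement moves the law of $\pi_t$ by at most $2\rho$, since both sequences are within $\rho$ of the one with an empty slot. The policy $\pi_t$ depends on the first $t-1$ users only, so its law moves by at most $2\rho(t-1)/n$. The supposition thus holds for $t\le1+n/(4\rho)$, giving regret $\Omega(H\min\{T,d/\rho\})$.

The larger of the two bounds proves the theorem. ∎

### A.5 Proof of Corollary 1

Let $c$ be a small absolute constant. Use the buffered mode, put $\rho=c\varepsilon\delta$ in the definition of $\iota$, and set $\tau=c\varepsilon/(N\iota^2)$. For $0<y<1$, let $\mathrm{Coin}(y)$ use the probability $1/(1+e^{\iota(1-2y)})$. Lemmas A.1–A.5 need only $\tau\le1/(160L\iota)$ and the behavior of Coin outside $(0,1)$. So they still hold, and (3) gives the regret bound.

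Consider a release listed in Lemma A.1, with no earlier fault.

- For a Gaussian draw, choose coordinates in which $q$ is standard. Then $p$ differs in one coordinate $\eta$ only, where it is $\mathcal N(\pm\mu,1/(1+a))$. Under either law, $|\eta|\le\kappa+1$ except with probability $2e^{-\iota}$. On that event, $|\ln(p/q)|=O(\kappa^2a+\kappa\mu)=O(\iota\tau)$.
- For a coin with both arguments in $(0,1)$, we have $|\ln(p/q)|\le128\iota\tau$. Otherwise one outcome has probability at most $2e^{-\iota}$ under both laws, and the other has $|\ln(p/q)|\le4e^{-\iota}$.

At most $2N$ releases are affected, each with at most $M$ draws. Also $NMe^{-\iota}=O(\iota^4e^{-\iota})=O(\rho)$.

Let $\mathcal T$ be the set of transcripts with no fault and none of these exceptional outcomes. On $\mathcal T$, the log-likelihood ratio between $z$ and $z^{-t}$ is at most $\varepsilon/2$ in absolute value. By (2), $\mathcal T^c$ has probability $O(\rho)$ under $z$. The same holds under $z^{-t}$. Indeed, the first exit from $\mathcal T$ is either exceptional, or is a fault on a prefix whose likelihood ratio is at most $e^{\varepsilon/2}$.

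The two transcripts are thus $(\varepsilon/2,\delta/3)$-indistinguishable. Passing through the empty slot gives $(\varepsilon,\delta)$ for a replaced user. Each other user's actions are a function of that user and the transcript, so JDP follows. ∎

## B Proofs of Lemmas in Section A

### B.1 Proof of Lemma A.1

A superscript "$-$" denotes a quantity computed without user $t$, for the same earlier releases.

(a) Suppose $t$ arrives in round $m$ of design $D$. By (1), its term is at most $\tau\Lambda_{D,m-1}$. For $m'\ge m$ we have $\Lambda_{D,m'}^-\succeq\Lambda_{D,m-1}$, so $a\le\tau$. The ensembles are centered, so $\mu=0$.

The only other use of this term is in $\chi$. From $(1-\tau)\Lambda_D\preceq\Lambda_D^-\preceq\Lambda_D$ we get $(1-\tau)\chi^-\le\chi\le\chi^-$. Hence $|\chi-\chi^-|\le\tau$.

(b) Let $D$ be the design of $t$. By (1), $w_t\phi_t\phi_t^\top\preceq\tau\Lambda_D\preceq(\tau/\chi)\Lambda_I$. Hence $\chi-\tau\le\chi^-\le\chi$. Each count $|I\setminus I_{m+1}|$ changes by at most one. This proves the claims about coins.

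If Line 3 is reached, then $\chi>\frac14$. By (1), $\|\phi_i\|_{\Lambda_I^{-1}}\le2u_i$ and $w_i\phi_i\phi_i^\top\preceq4\tau\Lambda_I$ for all $i\in I$. If level $m$ is reached, then $|I\setminus I_m|<1/(64\tau)$. So both $K=I_m$ and $K=I_m\setminus\{t\}$ satisfy $\Lambda_K\succeq\Lambda_I/2$, and

$$\|\phi_i\|_{\Lambda_K^{-1}}^2\le8u_i^2\quad\text{for all }i\in I.\tag{4}$$

The definition of $\omega$ gives $w_iu_ic_i\le\tau$, and so $a\le8\tau$. In streaming mode, take $K=I\setminus\{t\}$. The residual is at most $2+4\kappa d\le5\kappa d$, so $\mu\le15\kappa d\tau$.

In buffered mode, we claim that at every level reached,

$$|y_i-\langle\phi_i,\hat\theta_{I_m}\rangle|\le24\kappa\sigma_mc_i\quad\text{for all }i\in I_m.\tag{5}$$

For $m=1$, we have $\|\hat\theta_I\|_{\Lambda_I}^2\le\sum_iw_iy_i^2\le4T$. The residual is then at most $2+4u_i\sqrt T$, while $\sigma_1\ge2T$.

Assume (5) at level $m$, and let $i\in I_{m+1}$. User $i$ passed the screen and the draw was not faulty. By (4), its residual at $\hat\theta_{I_m}$ is at most $(6+3)\kappa\sigma_mc_i$. Moreover,
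$$\hat\theta_{I_{m+1}}-\hat\theta_{I_m}=-\Lambda_{I_{m+1}}^{-1}\sum_{l\in I_m\setminus I_{m+1}}w_l\phi_l\big(y_l-\langle\phi_l,\hat\theta_{I_m}\rangle\big).$$
By (4) and (5), this moves the residual of $i$ by at most
$$8u_i\cdot24\kappa\sigma_m\sum_lw_lu_lc_l\le\frac{8\cdot24}{64}\kappa\sigma_mu_i\le3\kappa\sigma_mc_i.$$
The total is $12\kappa\sigma_mc_i=24\kappa\sigma_{m+1}c_i$, which proves (5).

If $t\in I_m$, then (4) and (5) give $\mu\le w_t\cdot24\kappa c_t\cdot3u_t\le72\kappa\tau$. If $t\notin I_m$, the law of the draw is unchanged. ∎

### B.2 Proof of Lemma A.2

Fix a point $x$ and a call of Fit. We show that the call is accurate at $x$ unless a release is faulty or one of the events below fails.

**Step 1: the test in Line 2 passes.** Fix $D\in\mathcal L_h$. Write $n=n_D$, and let $\nu$ be the law of $x_h$ under $\pi_D$. Let $\mathcal G_m$ be the set of points covered by the first $m$ ensembles of $D$, and define
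$$Y_m=\omega(u_m)\phi\phi^\top\mathbf 1_{\mathcal G_m},\qquad\Sigma_m=\mathbb E_\nu Y_m.$$
By (1), $Y_m\preceq\tau\Lambda_{D,m}$. The weights increase with $m$, so $\Sigma_m\preceq\Sigma_L+\nu(\mathcal G_L^c)I_d$. By Markov's inequality, $\nu(\mathcal G_L^c)\le\lambda/(8T)$ except with probability $32dTLe^{-\iota}$.

If no release is faulty, the terms added in round $m$ equal $Y_{m-1}(x_i)$. Apply Lemma C.2 to each round and to the $4Ln$ bucket users of $D$, each time conditionally on the past. Since $Ln\le T$,
$$\Lambda_D\preceq\tfrac54\lambda I_d+2Ln\Sigma_L+L\tau\iota\Lambda_D,\qquad\Lambda_I\succeq\lambda I_d+2Ln\Sigma_L-\tau\iota\Lambda_D.$$
We have $\lambda I_d\preceq\Lambda_D$ and $(L+1)\tau\iota\le\frac14$, so $\Lambda_I\succeq\Lambda_D/2$. This holds for every $D$, so $\chi=\frac12$.

**Step 2: the ridge fit is accurate.** The label function was fixed before the bucket was collected, and the weights depend only on the points $x_i$. Given the past and these points, the labels are independent, lie in $[0,2]$, and have means $\langle\phi_i,\theta\rangle$ with $\|\theta\|_2\le2\sqrt d$. For a vector $v$ fixed by this conditioning,
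$$\langle v,\hat\theta_I-\theta\rangle=\sum_iw_i(v^\top\Lambda_I^{-1}\phi_i)(y_i-f(x_i))-\lambda v^\top\Lambda_I^{-1}\theta.$$
The squared coefficients in the sum add up to at most $\|v\|_{\Lambda_I^{-1}}^2$, and $\sqrt\lambda\|\theta\|_2\le1$. By Hoeffding's inequality, except with probability $2e^{-\iota}$,

$$|\langle v,\hat\theta_I-\theta\rangle|\le(1+\kappa)\|v\|_{\Lambda_I^{-1}}.\tag{6}$$

We apply (6) to $\phi(x)$, to each $\phi_i$, and to the $d$ coordinate vectors.

**Step 3: the safeguards are inactive.** In buffered mode, if $I_m=I$, then
$$|y_i-\langle\phi_i,\vartheta\rangle|\le2+\sqrt2(1+\kappa+\kappa\sigma_m)u_i\le6\kappa\sigma_mc_i.$$
So no user is ever removed and no coin stops the call. In streaming mode, (6) gives $\|\hat\theta_I\|_2\le2\sqrt d+2(1+\kappa)d\le4\kappa d$, so $\hat\theta=\hat\theta_I$.

In both modes, the last draw is centered at $\hat\theta_I$ with covariance $\Lambda_I^{-1}$. Except with probability $2e^{-\iota}$, it deviates by at most $\kappa$ standard deviations in the direction $\phi(x)$. If all ensembles cover $x$, then
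$$|\langle\phi(x),\vartheta\rangle-f(x)|\le\sqrt2(1+2\kappa)\min_Du_D(x)\le5\kappa\min_Du_D(x).$$
Clipping gives $|g(x)-\bar f(x)|\le b_h(x)$.

**Step 4: union bound.** There are at most $T$ designs, rounds, calls and design–call pairs. The failure probabilities above, together with (2), sum to at most $45dT^2Le^{-\iota}\le A^{-H}/T$. Thus $\mathbb E\,\mathrm{err}_h(x)\le A^{-H}/T$ for every fixed $x$.

Under any policy, the law of $x_h$ is at most $A^H$ times its law under the uniform policy. So $\zeta\le A^H\sum_h\mathbb E_{\rm unif}\,\mathrm{err}_h(x_h)$, and Fubini's theorem finishes the proof. ∎

### B.3 Proof of Lemma A.3

Let $n=2^k$, and let $x$ be the step-$h$ pair of an independent episode of $\pi$. Put
$$\ell_m=\|\phi(x)\|_{\Lambda_{D,m}^{-1}}^2,\qquad a_m=\omega(u_{m-1}(x))\ell_m,\qquad\psi(u)=u^2\omega(u)=\min\{u^2,\tau u,\tau\}.$$

By the Sherman–Morrison formula, $a_m/(1+a_m)$ is the leverage that $x$ would have as an extra point of round $m$. Given the earlier rounds, these $n+1$ points are exchangeable, and their leverages sum to at most $d$. Hence $\mathbb E[a_m/(1+a_m)]\le d/n$.

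Since $\ell_L\ge\ell_0\lambda/(\lambda+T)\ge2^{-L}\ell_0$, some $m$ has $\ell_m\ge\ell_{m-1}/2$. By a Gaussian tail bound, $u_{m'}(x)^2\le\gamma\ell_{m'}$ for all $m'$, except with probability $1/T$. On that event, because $\psi$ is nondecreasing,
$$a_m\ge\frac{\psi(u_{m-1}(x))}{2\gamma}\ge\frac{\psi(u_D(x))}{2\gamma}.$$
The right side is at most one, so $\psi(u_D(x))\le4\gamma\sum_ma_m/(1+a_m)$. Therefore
$$\mathbb E\psi(u_D(x))\le4\gamma Ld/n+1/T\le\Gamma/n.$$
Finally, $\min\{1,u\}\le\sqrt{\psi(u)}+\psi(u)/\tau$, and Jensen's inequality gives the claim. ∎

### B.4 Proof of Lemma A.4

We first record two facts, which are also used in Section B.5. Since $U^k\le1$, we have $U_h^k(s)\ge\mathbb P_hU_{h+1}^k(s,a)$ for $a\in\mathcal A_h^k(s)$. The same inequality holds for $Z$ and every action. Hence

$$\mathbb E_\pi U_h^k(s_h)\le\bar U^k\ \text{ for }\pi\in\Pi^k,\qquad\mathbb E_\pi Z_h(s_h)\le\zeta\ \text{ for all }\pi.\tag{7}$$

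Next, for functions $F_h:\mathcal S\to[0,1]$ with $F_{H+1}=0$,

$$F_h\le\max_{a\in\mathcal A_h^k}\big[4b_h^{(k)}+2\,\mathrm{err}_h+\mathbb P_hF_{h+1}\big]\ \text{ for all }h\quad\Longrightarrow\quad F_h\le5U_h^k+2Z_h.\tag{8}$$

This follows by backward induction from $4b+y\le5b+(1-b)y$, which holds for $b,y\in[0,1]$.

Now fix epoch $k$. By the definition of $\mathrm{err}_h$, and since $b_h^j\ge b_h^{(k)}$,

$$b_h^{(k)}+(1-b_h^{(k)})\mathbb P_hV_{h+1}^j-\mathrm{err}_h\ \le\ Q_h^j\ \le\ \mathbb P_hV_{h+1}^j+3b_h^j+\mathrm{err}_h.\tag{9}$$

Let $G_h(s)$ be the maximum of $Q_h^j(s,a)$ over $j$ and $a\in\mathcal A_h^k(s)$. We have $b^j\le b^{(k-1)}$ and $\mathcal A^k\subseteq\mathcal A^{k-1}$. So (8) and (9) give $G_h\le5U_h^{k-1}+2Z_h$.

Let $V_h^{\rm av}=\frac1J\sum_jV_h^j$. By Lemma C.3 and the choice of $J$, every $a\in\mathcal A_h^k(s)$ satisfies
$$\frac1J\sum_jQ_h^j(s,a)\le V_h^{\rm av}(s)+\frac{G_h(s)}{20H}.$$
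Let $\pi\in\Pi^k$ attain the maxima defining $U^k$. Averaging the left inequality of (9) over $j$ at $a=\pi_h(s)$ gives
$$(U_h^k-V_h^{\rm av})_+(s)\le\big[\mathbb P_h(U_{h+1}^k-V_{h+1}^{\rm av})_++\mathrm{err}_h\big](s,a)+\frac{G_h(s)}{20H}.$$
Unrolling along $\pi$ and using (7),
$$\bar U^k\le\mathbb E_{s_1}V_1^{\rm av}(s_1)+\zeta+\tfrac1{20}\big(5\bar U^{k-1}+2\zeta\big).$$
Unrolling the right inequality of (9) along $\pi^j$ gives $\mathbb E_{s_1}V_1^j(s_1)\le3\sum_h\mathbb E_{\pi^j}b_h^j(x_h)+\zeta$. The last two bounds prove the lemma. ∎

### B.5 Proof of Lemma A.5

The case $k=0$ is trivial. Let $Q^\circ,V^\circ$ be the optimal values over $\Pi^k$ for the rewards $r_h/H$. Backward induction, using $0\le Q^\circ\le1$, gives for $a\in\mathcal A_h^k(s)$

$$\underline Q_h(s,a)-Z_h(s)\le Q_h^\circ(s,a)\le\overline Q_h(s,a)+Z_h(s).\tag{10}$$

Let $W_h(s)=\max_{a\in\mathcal A_h^k(s)}|\overline Q_h-\underline Q_h|(s,a)$. Each of $\overline Q_h$ and $\underline Q_h$ is within $2b_h^{(k)}+\mathrm{err}_h$ of its target $\bar f$. The two targets differ by at most $\mathbb P_hW_{h+1}$. By (8), $W_h\le5U_h^k+2Z_h$.

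If $a$ survives at $s$, then (10) gives
$$Q_h^\circ(s,a)\ge(\underline V_h-W_h-Z_h)(s)\ge(\overline V_h-2W_h-Z_h)(s)\ge(V_h^\circ-2W_h-2Z_h)(s).$$
Sum these gaps along $\pi\in\Pi^{k+1}$, apply (7), and undo the scaling by $H$. With $v^k=\max_{\pi'\in\Pi^k}v^{\pi'}$, we obtain
$$v^k-v^\pi\le H^2(10\bar U^k+6\zeta).$$

It remains to compare $v^k$ with $v^*=v^1$. A maximizer $a'$ of $\underline Q_h(s,\cdot)$ over $\mathcal A_h^k(s)$ always survives. If an optimal action $a^\circ$ is eliminated, then (10) gives
$$Q_h^\circ(s,a')\ge\underline V_h(s)-Z_h(s)>\overline Q_h(s,a^\circ)-Z_h(s)\ge V_h^\circ(s)-2Z_h(s).$$
So at every state some surviving action has gap at most $2Z_h(s)$. By (7), $v^{k+1}\ge v^k-2H^2\zeta$. The same argument applies to each earlier epoch, so $v^*-v^k\le2(k-1)H^2\zeta$. ∎

## C Support Lemmas

**Lemma C.1.** Let $\hat\theta$ and $\hat\theta^-$ minimize the weighted ridge loss over the same closed convex set, with and without a point $(\phi,y,w)$. Let $\Lambda$ and $\Lambda^-$ be the corresponding regularized Gram matrices, and put
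$$a=w\|\phi\|_{(\Lambda^-)^{-1}}^2,\qquad\mu=\frac w\sigma\,|y-\langle\phi,\hat\theta\rangle|\,\|\phi\|_{(\Lambda^-)^{-1}}.$$
The laws of $n$ independent draws from $\mathcal N(\hat\theta,\sigma^2\Lambda^{-1})$ and from $\mathcal N(\hat\theta^-,\sigma^2(\Lambda^-)^{-1})$ are within $\sqrt n(a+\mu)/2$ in TV.

*Proof.* Adding the two first-order optimality conditions gives
$$\|\hat\theta-\hat\theta^-\|_{\Lambda^-}^2\le w(y-\langle\phi,\hat\theta\rangle)\langle\phi,\hat\theta-\hat\theta^-\rangle,$$
so $\|\hat\theta-\hat\theta^-\|_{\Lambda^-}\le\sigma\mu$. The KL divergence for one draw is therefore at most
$$\tfrac12\Big[\ln(1+a)-\frac a{1+a}\Big]+\frac{\mu^2}2\le\frac{a^2}4+\frac{\mu^2}2.$$
Tensorize and apply Pinsker's inequality. ∎

**Lemma C.2.** Let $Y_1,\dots,Y_n$ be i.i.d. $d\times d$ matrices with mean $\Sigma$ and $0\preceq Y_i\preceq B$, for a fixed $B\succ0$. Each of
$$\sum_iY_i\preceq2n\Sigma+\iota B,\qquad\sum_iY_i\succeq\tfrac12n\Sigma-\iota B$$
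fails with probability at most $de^{-\iota}$.

*Proof.* By conjugation, assume $B=I_d$. For independent symmetric $X_i$ and a fixed symmetric $R$, Tropp (2012) shows that
$$\mathbb E\operatorname{tr}\exp\Big(R+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(R+\sum_i\log\mathbb Ee^{X_i}\Big).$$
We have $\log\mathbb Ee^{Y_i}\preceq2\Sigma$ and $\log\mathbb Ee^{-Y_i}\preceq-\Sigma/2$. Hence both $\operatorname{tr}\exp(\sum_iY_i-2n\Sigma)$ and $\operatorname{tr}\exp(\frac n2\Sigma-\sum_iY_i)$ have mean at most $d$. Apply Markov's inequality. ∎

**Lemma C.3** (Cesa-Bianchi and Lugosi, 2006, Corollary 2.1). Let $\alpha\ge2$. Consider the forecaster that weights each of at most $A$ experts by the $(\alpha-1)$-th power of the positive part of its cumulative regret. On any $J$ gain vectors with entries in $[0,G]$, its regret is at most $G\sqrt{J(\alpha-1)A^{2/\alpha}}$.

The cited result has $G=1$. The general case follows because rescaling the gains does not change the forecaster. Our choice of $\alpha$ gives $A^{2/\alpha}\le e$.
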